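# The Nurminskii Finite-Difference Method for Strongly Quasiconvex Functions without Continuity: A Sharp Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-point finite-difference method with Nurminskii's returns to the starting point when the objective is only lower semicontinuous and strongly quasiconvex, with modulus $\mu$, on $\mathbb R^n$, $n\ge2$. The directions are uniform on the sphere, the steps are $1/(\mu k)$, and the differencing radii are $k^{-\beta}$. The return level must satisfy a margin condition, which is automatic for continuous functions.

The method converges almost surely for all such functions if and only if $0<\beta<1$. The mean squared distance to the minimizer is then $o(1/\ln k)$, and no better rate holds for all continuous functions of the class. For $\beta\le1/2$ we also find the best constant in the uniform bound.

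**Keywords:** strongly quasiconvex function, discontinuous optimization, finite-difference scheme, convergence rate.

## Introduction

Khachatryan and Hovhannisyan [1] obtained the estimate $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$ for the Nurminskii scheme applied to a locally Lipschitz, strongly quasiconvex function. A finite strongly convex function is always locally Lipschitz. A strongly quasiconvex function need not be, and it may even have jumps [5, 6]. Since the scheme uses neither derivatives nor a Lipschitz constant, it can be run on any such function. What does it do?

The argument of [1] gives no answer. The smoothed function need not be uniformly close to $f$, and the second moment of the difference quotient can blow up as the radius decreases. We show that the scheme nevertheless converges with the same parameters, provided the return level leaves a margin. Moreover,
$$\mathbb E\|x^k-x^*\|^2\le(8+o(1))\frac{A}{\mu\ln k},$$
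where $A$ bounds the oscillation of $f$ on the region in which differences are taken. The constant $8$ cannot be lowered. The rate of [1] is recovered as soon as $f$ satisfies a Lipschitz inequality at the single point $x^*$. We also show that radii that decrease too quickly can destroy convergence, although the function values are exact.

## Finite-Difference Approximation without Continuity

Rates for randomized two-point methods in the convex Lipschitz case are given in [2]. For strongly quasiconvex functions, the work closest to ours is [1] and its constrained continuation [3]. In [3, 4] the subgradient method is shown to have squared error $O(1/k)$. All these results assume local Lipschitz continuity.

The proximal point method of [7] needs only lower semicontinuity, but it solves a global minimization problem at every step. Averaging was applied to discontinuous functions in [8]. Normalized subgradient methods for quasiconvex functions [9, 10] require normals to sublevel sets. From [9, 10] we borrow the idea of measuring progress by balls inscribed in these sets. We know of no earlier rate for a two-point scheme that covers all continuous strongly quasiconvex functions.

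We use the following notation:

- $B_r(x)$ is the closed ball with centre $x$ and radius $r$ in $\mathbb R^n$, $n\ge2$, and $e_1$ is the first basis vector.
- $S_\ell=\{x:f(x)\le\ell\}$ and $t_+=\max\{t,0\}$.
- $u,u_1,u_2,\dots$ are independent and uniform on the unit sphere.
- $C$ denotes positive constants that do not depend on the iteration number.

**Definition.** A function $f$ is *strongly quasiconvex* with modulus $\mu>0$ on a convex set if, for all $x,x'$ in this set and all $\lambda\in[0,1]$,
$$f(\lambda x+(1-\lambda)x')\le\max\{f(x),f(x')\}-\mu\lambda(1-\lambda)\|x-x'\|^2.\tag{1}$$

The modulus $\mu$ is fixed throughout. Let $f:\mathbb R^n\to\mathbb R$ be lower semicontinuous and satisfy (1). Then its sublevel sets are compact and it has a unique minimizer $x^*$ [7, Theorem 1 and Corollary 3]. Put $f^*=f(x^*)$. On a simplex, $f$ is at most its largest value at a vertex, so $f$ is locally bounded. Taking $\lambda=1/2$ in (1) gives
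$$(\operatorname{diam}S_\ell)^2\le4(\ell-f^*)/\mu,\qquad \ell\ge f^*.\tag{2}$$

Irregular functions of this kind are easy to produce.

**Proposition.** *Let $F$ satisfy (1) on $\mathbb R^n$, let $K=\{F\le t\}$, and let $\psi\le F$ satisfy (1) on $K$. Then the function $f$ equal to $\psi$ on $K$ and to $F$ elsewhere satisfies (1) on $\mathbb R^n$.*

*Proof.* If $x,x'\in K$, use (1) for $\psi$. Otherwise $\max\{f(x),f(x')\}=\max\{F(x),F(x')\}$, and we use $f\le F$ together with (1) for $F$. ∎

**Example.** Let $b=1/(16n)$ and $K=B_b(-be_1)$. The function
$$f(x)=\begin{cases}\mu\|x-be_1\|^2,&x\in K,\\ \mu\|x+be_1\|^2+\mu,&x\notin K,\end{cases}\tag{3}$$
is lower semicontinuous and satisfies (1). It has a jump at its minimizer $0$.

The two-point estimator is
$$g(x,\alpha,u)=\frac n{2\alpha}\big(f(x+\alpha u)-f(x-\alpha u)\big)u.$$
We call $x\pm\alpha u$ the *query points*. If $f$ is locally Lipschitz, the divergence theorem gives
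$$\mathbb E\,g(x,\alpha,u)=\text{the mean of }\nabla f\text{ over }B_\alpha(x).\tag{4}$$
For a unit vector $e$, the density of $\langle u,e\rangle$ is at most $C(1-t^2)^{-1/2}$. Hence, for every interval $I$,
$$\mathbb P(\langle u,e\rangle\in I)\le C|I|^{1/2}.\tag{5}$$

## The Nurminskii Scheme for a Lower Semicontinuous Function: Convergence Rate

Fix $x^0$, $c>0$ and $\beta>0$, and put $M=\{x:f(x)\le f(x^0)+c\}$. The scheme starts from $x^1=x^0$ and continues by
$$x^{k+1}=\begin{cases}x^k-\rho_k\,g(x^k,\alpha_k,u_k),&x^k\in M,\\ x^0,&x^k\notin M,\end{cases}\qquad \rho_k=\frac1{\mu k},\quad\alpha_k=k^{-\beta}.\tag{6}$$

**Theorem 1** [1]. *If $f$ is locally Lipschitz and strongly quasiconvex and $\beta=1/2$, then $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$.*

For $A,\delta>0$, let $\mathcal F(A,\delta)$ be the class of triples $(f,x^0,c)$ in which $f:\mathbb R^n\to\mathbb R$ is lower semicontinuous, satisfies (1), and has two further properties:

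(a) $f-f^*\le A$ on $M+B_1(0)$;

(b) some sublevel set $S^0$ contains $x^0$ and a ball of radius $\delta$, and $S^0+B_\delta(0)\subset M$.

Property (a) always holds for some $A$. Property (b) is the margin condition. For continuous $f$ it holds for every $c$, with $S^0=S_{f(x^0)+c/2}$ and some $\delta$. For arbitrary $f$ it holds with $\delta=1$ for all large $c$, by local boundedness.

**Theorem 2.** *Let $0<\beta<1$, $\gamma=\min\{\beta,1-\beta\}$ and $(f,x^0,c)\in\mathcal F(A,\delta)$.*

1) *Almost surely $x^k\in M$ for all large $k$. Moreover, $\|x^k-x^*\|^2=o(1/\ln k)$ almost surely and in mean.*

2) *Uniformly on $\mathcal F(A,\delta)$,*
$$\mathbb E\|x^k-x^*\|^2\le\Big(\frac4\gamma+o(1)\Big)\frac A{\mu\ln k}.$$

3) *If $f(x)-f^*\le L\|x-x^*\|^\theta$ near $x^*$ for some $0<\theta\le1$, then $\mathbb E\|x^k-x^*\|^2=O(k^{-\theta\gamma})$.*

Theorem 1 is contained in part 3) with $\theta=1$ and $\beta=1/2$. We prepare the proof with three lemmas.

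The first lemma says that sublevel sets cannot stay long while they become thin. For $r>0$ put
$$\ell(r)=\min_z\ \sup_{B_r(z)}f,\qquad D(r)=\operatorname{diam}S_{\ell(r)}.$$
The minimum exists because the supremum is lower semicontinuous in $z$ and at least $f(z)$. Both $\ell$ and $D$ are nondecreasing, and $D(r)\ge2r$.

**Lemma 1.** *Under (a),*
$$\int_0^1(D(r)-2r)^2\,\frac{dr}r\le\frac{4A}\mu.\tag{7}$$
*Consequently $D(r)^2\ln(1/r)\le4A/\mu+o(1)$ as $r\to0$, uniformly in $f$. For each fixed $f$, $D(r)^2\ln(1/r)\to0$.*

*Proof.* Let $B_r(z)\subset S_{\ell(r)}$. Some $x'\in S_{\ell(r)}$ satisfies $\|x'-z\|\ge D(r)/2$. The set $(1-\lambda)B_r(z)+\lambda x'$ is a ball of radius $(1-\lambda)r$, so (1) gives
$$\ell((1-\lambda)r)\le\ell(r)-\mu\lambda(1-\lambda)(D(r)/2-r)^2.$$
Thus $\ell'(r)\ge\mu(D(r)-2r)^2/(4r)$ almost everywhere. Since $\ell$ is monotone and $f^*\le\ell\le f^*+A$ on $(0,1]$, integration gives (7).

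Restricting (7) to $[r,R]$ yields
$$D(r)\le2R+\sqrt{\frac{4A}{\mu\ln(R/r)}}.$$
The choice $R=1/\ln(1/r)$ proves the uniform bound. Finally, (7) implies $\int_0^1D(s)^2\,ds/s<\infty$, so
$$D(r)^2\ln(1/r)\le2\int_r^{\sqrt r}D(s)^2\,\frac{ds}s\to0.\qquad∎$$

The second lemma replaces the Lipschitz condition. It shows that a large estimator forces a proportionally large drift.

**Lemma 2.** *Let a sublevel set $S$ contain $B_r(z)$, let $r\ge2\alpha$, and let $\operatorname{dist}(x,S)>\alpha$. Then $g=g(x,\alpha,u)$ satisfies*
$$\langle\mathbb Eg,x-z\rangle\ge\max\Big\{\mu\|x-z\|^2,\ \frac r{4n}\,\mathbb E\|g\|\Big\}.$$

*Proof.* Take a smooth probability density $\chi$ supported in $B_\alpha(z-x)$, and put
$$f_t(y)=\int f(y+tw)\chi(w)\,dw,\qquad 0<t<1.$$
The function $f_t$ is smooth. Let $y\in B_\alpha(x)$ and $w\in\operatorname{supp}\chi$. Then $y\notin S$ and $y+w\in S$, so $f(y+tw)\le f(y)$. Together with lower semicontinuity, this shows that $f_t\to f$ boundedly at every point of $B_\alpha(x)$ as $t\to0$.

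Fix $0<r'<r-\alpha$. For all small $t$, all $y,w$ as above and all $\|v\|\le r'$, we have
$$y+tw\notin S,\qquad y+tw+(z-x+v)\in S.$$
Apply (1) to these two points, integrate in $w$, and differentiate at the first endpoint. The result is
$$\langle\nabla f_t(y),x-z-v\rangle\ge\mu\|x-z-v\|^2.$$
Taking first $v=0$, and then $v$ of length $r'$ along the gradient, we obtain
$$\langle\nabla f_t(y),x-z\rangle\ge\max\{\mu\|x-z\|^2,\ r'\|\nabla f_t(y)\|\},\qquad y\in B_\alpha(x).\tag{8}$$

Let $g_t$ be the estimator for $f_t$, and put $\phi(v)=(f_t(x+\alpha v)-f_t(x-\alpha v))/(2\alpha)$. Write $\mathbb E_B$ for the mean over $v\in B_1(0)$. On a convex domain of diameter $d$, a function with mean zero satisfies $\|\phi\|_{L^1}\le\frac d2\|\nabla\phi\|_{L^1}$ [11]. Our $\phi$ is odd, so it has mean zero. The divergence theorem for the field $|\phi(v)|v$ therefore gives
$$\mathbb E\|g_t\|=n\,\mathbb E|\phi(u)|\le n\,\mathbb E_B|\phi|+\mathbb E_B\|\nabla\phi\|\le(n+1)\,\mathbb E_B\|\nabla f_t(x+\alpha v)\|.$$
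Now average (8) over $B_\alpha(x)$ and use (4). Let $t\to0$ and then $r'\to r-\alpha$. Since $(r-\alpha)/(n+1)\ge r/(4n)$, the lemma follows. ∎

Put $\pi_j=\sum_{i\ge j}4^{-\ln^2i}$. This sequence decreases faster than every power of $j$.

**Lemma 3.** *Let a sublevel set $S$ contain a ball of radius $R$. Let $\Omega\subset M$ be closed, $j\ge3$, and $2\alpha_j\le r\le R$. Suppose that*
$$40n\,\rho_k\|g(x,\alpha_k,u)\|\ln^2k\le r\qquad\text{for all }k\ge j,\ x\in\Omega,\ \|u\|=1.\tag{9}$$
*Then, with probability at least $1-\pi_j$,*
$$\operatorname{dist}(x^k,S)\le2\sqrt{i/k}\,\operatorname{dist}(x^i,S)+\frac{3r}R\operatorname{diam}S\tag{10}$$
*for all $k\ge i\ge j$ such that $x^i,\dots,x^{k-1}\in\Omega$.*

*Proof.* Let $B_R(z)\subset S$ and fix $i\ge j$. Put $p=\ln^2i\ge1$ and
$$z_i=(1-r/R)\,\Pi_S(x^i)+(r/R)z,$$
where $\Pi_S$ is the projection onto $S$. By convexity, $B_r(z_i)\subset S$. Let $\tau_i$ be the first $k\ge i$ for which $x^k\notin\Omega$ or $\operatorname{dist}(x^k,S)\le\alpha_k$.

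Let $i\le k<\tau_i$ and condition on the past. Write $d=\|x^k-z_i\|\ge r$ and $h=x^{k+1}-x^k=-\rho_kg$. Define $\zeta$ by $\|x^{k+1}-z_i\|^2=d^2(1+\zeta)$. By (9), $\|h\|\le r/(40np)$. Hence $|\zeta|\le3\|h\|/d$ and $p|\zeta|\le1$. From $(1+\zeta)^p\le e^{p\zeta}\le1+p\zeta+p^2\zeta^2$ and Lemma 2 we get
$$\begin{aligned}
\mathbb E(1+\zeta)^p&\le1+\frac p{d^2}\Big(-2\rho_k\langle\mathbb Eg,x^k-z_i\rangle+10p\,\mathbb E\|h\|^2\Big)\\
&\le1+\frac{p\rho_k}{d^2}\Big(-2\langle\mathbb Eg,x^k-z_i\rangle+\frac r{4n}\mathbb E\|g\|\Big)\\
&\le1-\frac pk\le\Big(\frac k{k+1}\Big)^p.
\end{aligned}$$
So $(k\|x^k-z_i\|^2)^p$, stopped at $\tau_i$, is a nonnegative supermartingale. It exceeds $4^p$ times its initial value with probability at most $4^{-p}$. Summing over $i$, we find that with probability at least $1-\pi_j$,
$$\operatorname{dist}(x^k,S)\le2\sqrt{i/k}\,\Big(\operatorname{dist}(x^i,S)+\frac rR\operatorname{diam}S\Big)\quad\text{whenever }j\le i\le k\le\tau_i.\tag{11}$$

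Let $x^i,\dots,x^{k-1}\in\Omega$. If $k\le\tau_i$, then (11) implies (10). Otherwise let $l$ be the last index in $[i,k)$ with $\operatorname{dist}(x^l,S)\le\alpha_l$. Then $k\le\tau_{l+1}$ and
$$\operatorname{dist}(x^{l+1},S)\le r\le\frac r{2R}\operatorname{diam}S.$$
Applying (11) from the index $l+1$ gives (10). ∎

*Proof of Theorem 2.* Call a sequence of events *negligible* if their probabilities decrease faster than every power of the index. In Steps 1 and 2, all bounds are uniform on $\mathcal F(A,\delta)$.

By (2) and (a), $\operatorname{diam}M\le2\sqrt{A/\mu}$. Also
$$\rho_k\|g(x,\alpha_k,u)\|\le\frac{nA}{2\mu}k^{\beta-1},\qquad x\in M.\tag{12}$$
Thus the iterates are bounded by a constant. For large $j$, the number
$$r_j=(2+20n^2A/\mu)\,j^{-\gamma}\ln^2j$$
is at least $2\alpha_j$ and satisfies (9) with $\Omega=M$.

*Step 1: the returns.* Apply Lemma 3 with $S=S^0$, $R=\delta$, $r=r_j$ and $\Omega=M$. For large $j$ the last term of (10) is at most $\delta/2$. Work on the event where (10) holds.

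If $x^i=x^0$ for some $i\ge j$, then (10), (b) and induction show that all later iterates lie in $M$. Hence at most one index $k\ge j$ has $x^k\notin M$.

Choose $Q\ge2$ with $2Q^{-1/2}\operatorname{diam}M\le\delta/2$. If that index satisfied $k\ge Qj$, then (10) with $i=j$ would give $\operatorname{dist}(x^k,S^0)\le\delta$, contrary to (b). Therefore the events "$x^k\notin M$ for some $k\ge j$" are negligible.

*Step 2: the logarithmic rate.* For large $k$ take $j=\lceil k/\ln^2k\rceil$, $r=r_j$, $R=r_j\ln k$ and $S=S_{\ell(R)}$. Note that $x^*\in S$. By Step 1 and Lemma 3, outside negligible events,
$$\|x^k-x^*\|\le\Big(1+\frac3{\ln k}\Big)D(R)+\frac C{\ln k}.$$
Here $\ln(1/R)=(\gamma+o(1))\ln k$. Parts 1) and 2) now follow from Lemma 1, the boundedness of the iterates and the Borel–Cantelli lemma.

*Step 3: the power rate.* Under the hypothesis of part 3), (2) gives $D(r)\le Cr^{\theta/2}$ for small $r$. Repeat Step 2 with $j=\lceil\sqrt k\,\rceil$ and $R=r=r_j$. For large $k$ and outside negligible events, this yields $\|x^k-x^*\|\le k^{-\eta}$, where $\eta=\theta\gamma/5$.

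Hence, outside events that are negligible in $j$, all iterates from the $j$th on lie in $\Omega=M\cap B_{j^{-\eta}}(x^*)$. For $x\in\Omega$ and $k\ge j$, the bound (12) improves to $Ck^{\beta-1}j^{-\eta\theta}$. So for large $j$, Lemma 3 applies with this $\Omega$, with $r=R=2j^{-\gamma}$ and with $S=S_{\ell(R)}$.

Put $v_k=(\mathbb E\|x^k-x^*\|^2)^{1/2}$ and take $j=\lfloor k/64\rfloor$. Then (10) gives
$$v_k\le\tfrac14v_j+Ck^{-\theta\gamma/2}.$$
For large $k$ we have $(k/j)^{\theta\gamma/2}\le(k/j)^{1/4}\le3$. By induction, $k^{\theta\gamma/2}v_k$ is bounded. ∎

## Sharpness of the Rate and of the Choice of Parameters

Let $\mathcal E_k$ be the supremum of $\mathbb E\|x^k-x^*\|^2$ over $\mathcal F(A,\delta)$.

**Theorem 3.** *Let $0<\beta\le1/2$, $A>47\mu$ and $\delta\le1$. Then*
$$\frac{4(A-47\mu)}{\beta\mu}\le\liminf_{k\to\infty}\mathcal E_k\ln k\le\limsup_{k\to\infty}\mathcal E_k\ln k\le\frac{4A}{\beta\mu}.$$
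*The lower bound remains true if only continuous functions are admitted.*

Since $A/\mu$ may be arbitrarily large, the constant in part 2) of Theorem 2 is the best possible for $\beta\le1/2$. The bad function in Theorem 3 depends on $k$. For a single function we have the following result.

**Theorem 4.** *Let $0<\beta<1$, and let $\omega_k>0$ tend to zero. There are a continuous strongly quasiconvex $f$, a point $x^0$ and $c>0$ such that*
$$\limsup_{k\to\infty}\frac{\ln k}{\omega_k}\,\mathbb E\|x^k-x^*\|^2=\infty.$$

**Theorem 5.** *Let $\beta\ge1$. For some triple in a class $\mathcal F(A,\delta)$, the sequence (6) fails to converge to $x^*$ with positive probability. If $\beta>1$, the function can be chosen continuous.*

In all three proofs we take $x^0=e_1$ and $c=3\mu$. Apart from (3), every objective will be at most $\mu\|x\|^2$, and equal to it outside $B_{1/2}(0)$. Then $M=B_2(0)$, and (b) holds with $\delta=1$.

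We need one more lemma. It is a logarithmic variant of the known construction of strongly quasiconvex functions as ratios [5, Proposition 9].

**Lemma 4.** *Let $F$ be continuous and satisfy (1) on $\mathbb R^n$. Let $m=\min F<t$ and $K=\{F\le t\}\subset B_b(z)$. Let $a>b$ and $\Lambda\ge1$, and let $h:K\to(0,1]$ be continuous and convex. Put*
$$\varphi(x)=m+\mu a^2\ln\frac{(a^2-b^2)\,h(x)}{a^2-\|x-z\|^2},\qquad f=\begin{cases}\max\{\varphi,\ t-\Lambda(t-F)\}&\text{on }K,\\F&\text{off }K.\end{cases}$$
*Then $f$ is continuous, $f\le F$, and $f$ satisfies (1).*

*Suppose in addition that $a=2b$, that $P\in K\subset B_b(P)$, and that*
$$h(x)=\max\{h_0(x),\ \nu(1+\|x-P\|/b)\},\tag{13}$$
*where $0<\nu\le1/2$ and $h_0:K\to[0,1]$ is continuous and convex with $h_0(P)=0$. Then $\min_K\varphi=\varphi(P)\ge m+4\mu b^2\ln(3\nu/4)$. If $f(P)=\varphi(P)$, then $P$ minimizes $f$.*

*Proof.* Put $q(x)=a^2-\|x-z\|^2$. Let $x,x'\in K$, let $T$ be the larger value of $h/q$ at these points, and put $x_\lambda=\lambda x+(1-\lambda)x'$ and $s=\lambda(1-\lambda)\|x-x'\|^2$. Then
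$$h(x_\lambda)\le T\big(\lambda q(x)+(1-\lambda)q(x')\big)=T\big(q(x_\lambda)-s\big)\le Tq(x_\lambda)e^{-s/a^2}.$$
So $\varphi$ satisfies (1) on $K$. The function $t-\Lambda(t-F)$ also satisfies (1), and hence so does the maximum of the two. Since $\varphi\le m$, this maximum is at most $F$ on $K$ and equals $F$ on $\partial K$. The Proposition gives the first assertion.

For the second assertion, $3b^2\le q(P)\le 4b^2$ and
$$q(x)\le q(P)+2b\|x-P\|\le q(P)(1+\|x-P\|/b).$$
Therefore $h(x)/q(x)\ge\nu/q(P)=h(P)/q(P)$, and the claims follow. ∎

*Proof of Theorem 3.* The upper bound is part of Theorem 2. For the lower bound we build a thin valley that steers the iterates to one end, while the minimizer lies at the other.

*Step 1: the function.* Define $\varepsilon\in(0,1/4)$ by $A=(43+1/\varepsilon)\mu$. For large $k$ put
$$\eta=\varepsilon\beta,\qquad b^2=\frac1{\varepsilon\beta\ln k},\qquad W=k^{-\beta+\eta},\qquad\nu=k^{-2\eta},\qquad\Lambda=\ln^2k.$$
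Write $x=(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$, and identify $\xi$ with $(\xi,0)$.

Apply Lemma 4 to $\mu\|x\|^2$ with $K=B_b(0)$, centre $0$, $a=(1+\varepsilon)b$ and $h=\max\{|y|,W\}$. Call the resulting functions $\varphi_1$ and $F_1$. The function $\varphi_1$ is bounded uniformly in $k$, while $\Lambda b^2\to\infty$. Hence $F_1=\varphi_1$ on $B_{(1-\varepsilon)b}(0)$, and
$$\min F_1=\mu a^2\ln W+O(b^2).$$

Put $t=\mu a^2\ln W$. The set $K_2=\{F_1\le t\}$ lies in $B_b(0)\cap\{|y|\le W'\}$, where $W'=Wa^2/(a^2-b^2)\le CW$. On the cylinder
$$Z=\{\|\xi\|\le(1-2\varepsilon)b,\ |y|\le W\}$$
we have $t-F_1\ge\mu a^2\ln\frac4{2+\varepsilon}\ge\mu b^2/2$.

Now apply Lemma 4 to $F_1$ and $K_2$, with $2b$ and $4b$ in place of $b$ and $a$. Use $P=(1-2\varepsilon)be_1$, the centre $z=-P$, and (13) with $h_0=|y|/W'$. Call the results $\varphi_2$ and $f$. As before, $f=\varphi_2$ on $Z$ for large $k$. Hence $x^*=P$, and
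$$-f^*\le\frac\mu\varepsilon\big((1+\varepsilon)^2(1-\varepsilon)+32\varepsilon\big)+o(1)\le\Big(34+\frac1\varepsilon\Big)\mu.$$
Since $f\le9\mu$ on $M+B_1(0)=B_3(0)$, condition (a) holds.

The function $f$ is locally Lipschitz and even in $y$. With $G=C\Lambda^2$, the following hold almost everywhere in $B_3(0)$:

(i) $y\,\partial_yf\ge2\mu y^2$ and $\|\nabla_\xi f\|\le G$;

(ii) $|\partial_yf|\le Cb^2/|y|+G$ if $|y|\le W$;

(iii) $\langle\nabla_\xi f,\xi-z\rangle\ge\mu\|\xi-z\|^2$ if $2\nu W'<|y|\le W$.

Properties (i) and (ii) follow by differentiating each of the finitely many pieces of $f$. For (iii), note that $h=|y|/W'$ in the indicated region. There $\nabla_\xi\varphi_2=\kappa(\xi-z)$ with a scalar $\kappa\ge2\mu$. For $|y|\le W$ all other pieces are radial, with $\nabla_\xi f=\kappa\xi$ and $\kappa\ge2\mu$. They are used only outside $Z$, where $\|\xi\|\ge\|z\|$ and hence $2\langle\xi,\xi-z\rangle\ge\|\xi-z\|^2$.

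*Step 2: the transversal coordinate.* Let $y_j$ be the last coordinate of $x^j$. We claim that
$$\mathbb Ey_j^2\le CG^2/j.\tag{14}$$

Let $x^j=(\xi,y)\in M$, $\alpha=\alpha_j$ and $u_j=(v,w)$. Write $y_{j+1}=y-T-N$, where $T$ is even in $v$ and $N$ is odd in $v$. Explicitly,
$$T=\frac{n\rho_jw}{4\alpha}\sum_\pm\big(f(\xi\pm\alpha v,y+\alpha w)-f(\xi\pm\alpha v,y-\alpha w)\big).$$
By (i), (12) and the evenness of $f$, we have $Ty\ge0$ and
$$\frac{2nw^2}j|y|\le|T|\le s_j:=\frac{nA}{2\mu\sqrt j},\qquad|N|\le\frac{CG}j.\tag{15}$$

Put $V_j(y)=(|y|-s_j)_+^2$ and let $j\ge4n^2$. Then (15) gives $V_j(y-T)\le(1-2nw^2/j)^2V_j(y)$. The derivative $V_j'$ is $2$-Lipschitz, and $V_j'(y-T)N$ has mean zero because it is odd in $v$. Since $\mathbb Ew^2=1/n$,
$$\mathbb E[V_j(y_{j+1})\mid x^j]\le(1-3/j)V_j(y_j)+CG^2/j^2.$$
This also holds when $x^j\notin M$, because then $y_{j+1}=0$.

Next, $s_j-s_{j+1}\le Cj^{-3/2}$ implies $V_{j+1}\le(1+1/j)V_j+C/j^2$. Thus
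$$\mathbb EV_{j+1}(y_{j+1})\le(1-2/j)\,\mathbb EV_j(y_j)+CG^2/j^2.$$
Induction gives $\mathbb EV_j(y_j)\le CG^2/j$, which proves (14).

*Step 3: attraction to the wrong end.* Let $k^{1-\eta}\le j\le k$. Then $k^{-\beta}\le\alpha_j\le W/2\le k^{-\eta}$. By (14),
$$\mathbb P(|y_j|>W/2)\le CG^2k^{-\eta}.\tag{16}$$
Condition on $x^j=x=(\xi,y)$, and write $g=g(x,\alpha_j,u_j)$. There are three cases.

First let $x\in M$ and $|y|\le W/2$. Then (iii) holds on $B_{\alpha_j}(x)$, apart from a fraction at most $C\nu W'/\alpha_j\le Ck^{-\eta}$ of its volume. By (15), the last coordinate of $g$ satisfies $y\,\mathbb Eg_n\ge2\mu y^2$. Together with (4) and (i), this gives
$$\langle\mathbb Eg,x-z\rangle\ge\mu\|x-z\|^2-CGk^{-\eta}.$$
By (i), (ii) and evenness,
$$|f(x+\alpha_ju_j)-f(x-\alpha_ju_j)|\le4G\alpha_j+Cb^2\left|\ln\frac{|y+\alpha_jw|}{|y-\alpha_jw|}\right|.$$
The logarithm has a uniformly bounded second moment. Indeed, its modulus is at most $\ln3$ when $|y|\ge2\alpha_j$, and otherwise we use (5). As $\beta\le1/2$, we obtain $\rho_j^2\,\mathbb E\|g\|^2\le Cb^4/j$.

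Next let $x\in M$ and $|y|>W/2$. By (i), (15) and (12), we still have $\langle\mathbb Eg,x-z\rangle\ge-CG$ and $\rho_j^2\|g\|^2\le C/j$.

Finally, if $x\notin M$, then $\|x^{j+1}-z\|^2\le\|x-z\|^2/2$.

Combine the three cases with (16), and note that $G^3k^{-\eta}=o(b^4)$. The numbers $U_j=\mathbb E\|x^j-z\|^2$ satisfy
$$U_{j+1}\le(1-2/j)U_j+Cb^4/j.$$
Hence $U_k\le Ck^{-2\eta}+Cb^4=o(b^2)$. Since $\|x^*-z\|=2(1-2\varepsilon)b$,
$$\ln k\cdot\mathbb E\|x^k-x^*\|^2\ge\frac{4(1-4\varepsilon)}{\varepsilon\beta}-o(1)=\frac{4(A-47\mu)}{\beta\mu}-o(1).\qquad∎$$

*Proof of Theorem 4.* We construct continuous functions $f_0=\mu\|x\|^2\ge f_1\ge\cdots$ satisfying (1).

Given $f_{i-1}$, take $t_i$ slightly above its minimum. Put
$$K_i=\{f_{i-1}\le t_i\},\qquad d_i=\operatorname{diam}K_i,\qquad k_i=\lceil\exp(2^{-i}/d_i^2)\rceil.$$
By (2), $d_i\to0$ and $k_i\to\infty$ as $t_i$ decreases to the minimum.

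Let $P^\pm$ be the points at one quarter and three quarters of a segment of length $d_i$ in $K_i$. By (1), $f_{i-1}(P^\pm)<t_i$. Let $H$ be a hyperplane through both points. Apply Lemma 4 with
$$b=d_i,\qquad a=2b,\qquad z=P^+,\qquad h_0=\operatorname{dist}(\cdot,H)/b,\qquad\nu=k_i^{-4},$$
once with $P=P^+$ and once with $P=P^-$, using the same large $\Lambda$. We obtain functions $f^\pm$ with minimizers $P^\pm$. They coincide outside the slab
$$\Sigma_i=\{x:\operatorname{dist}(x,H)<2\nu d_i\}.$$

Choose $t_i$ so close to the minimum that
$$t_i-\min f_{i-1}\le2^{-i},\qquad d_i^2\le2^{-i},\qquad k_i\ge i,\qquad \omega_{k_i}\le4^{-i}.$$
For $i>1$ require also that $d_i\le d_{i-1}/8$ and $K_i\subset K_{i-1}\cap\Sigma_{i-1}$. This is possible because the minimizer of $f_{i-1}$ is an interior point of that intersection.

Run (6) for $f^+$ and $f^-$ with the same directions. For $j\le k_i$ we have $\alpha_j\ge1/k_i$. By (5), the probability that a query point falls in $\Sigma_i$ before step $k_i$ is at most $Ck_i^{-1/2}$, and we may assume that this is at most $1/2$. If no query point falls there, both runs produce the same $x^{k_i}$.

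Since $\|P^+-P^-\|=d_i/2$, there is a sign for which, with probability at least $1/4$, the slab is missed and $\|x^{k_i}-P^\pm\|\ge d_i/4$. Let $f_i$ be the function with this sign.

By Lemma 4,
$$0\le f_{i-1}-f_i\le2^{-i}+4\mu d_i^2\ln(4k_i^4/3)\le C2^{-i}.$$
So the $f_i$ converge uniformly to a continuous $f$ satisfying (1). We have $f\le f_i$, with equality outside $K_{i+1}\subset\Sigma_i$. Hence the event just described is unchanged for $f$. Also $x^*\in K_{i+1}$, so $x^*$ is within $d_i/8$ of the chosen point $P^\pm$. Therefore
$$\mathbb E\|x^{k_i}-x^*\|^2\ge\frac{d_i^2}{256}\ge\frac{2^i\,\omega_{k_i}}{256\ln k_i}.\qquad∎$$

*Proof of Theorem 5.* When both query points lie in a region where $f=\mu\|x\|^2+\text{const}$, the step is
$$x^{k+1}=x^k-\frac{2n}k\langle x^k,u_k\rangle u_k.\tag{17}$$
For this recursion, $\mathbb E[\|x^{k+1}\|^2\mid x^k]=(1-4/k+4n/k^2)\|x^k\|^2$. So $k^3\|x^k\|^2$ is a nonnegative supermartingale for large $k$. There are only countably many starting times. Hence, almost surely, a trajectory that eventually obeys (17) satisfies $k\|x^k\|\to0$.

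*The case $\beta=1$.* Take the function (3), and consider the event $x^k\to0$. Call a step a *crossing* if exactly one query point lies in $K$. A crossing step has length at least $n/4$, so on this event there are finitely many crossings. All other late steps have length at most $4nb/k=\alpha_k/4$.

If $k$ is large and $\operatorname{dist}(x^k,\partial K)\le\alpha_k/2$, then every direction whose normal component is at least $3/4$ gives a crossing. By the conditional Borel–Cantelli lemma, almost surely on our event $\operatorname{dist}(x^k,\partial K)>\alpha_k/2$ for all large $k$.

The iterates therefore eventually stay on one side of $\partial K$. At least one query point lies on the same side as the iterate, and so both do. Then $x^k-be_1$ or $x^k+be_1$ eventually obeys (17), and $x^k\to\pm be_1\ne0$. Thus $\mathbb P(x^k\to0)=0$.

*The case $\beta>1$.* Consider functions $\mu\|x\|^2-\psi(\|x\|)$, where $\psi\ge0$ is continuous, nonincreasing and zero on $[1/2,\infty)$. They satisfy (1), because both summands increase with $\|x\|$. Their minimizer is $0$.

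Starting from $f_0=\mu\|x\|^2$, we construct such functions $f_i$ with $\psi$ constant near $0$. We may assume that the run for $f_{i-1}$ tends to $0$ almost surely, since otherwise we are done. This run eventually obeys (17). As $n\ge2$, almost surely none of its iterates or query points equals $0$.

For a large integer $m$ put $R=\alpha_m$. Let $\tau$ be the first step of this run at which a query point has norm less than $R$. Let $r_-\le r_+$ be the norms of the two query points at that step. Almost surely $\tau$ is finite, and $\tau\to\infty$ as $m\to\infty$. For $0<t<R/2$ define
$$f_i(x)=f_{i-1}(x)-2^{-i}\left[\min\Big\{1,\frac{(R-\|x\|)_+}t\Big\}+\Big(1-\frac{\max\{\|x\|,t\}^2}{R^2}\Big)_+\right].$$
The runs for $f_i$ and $f_{i-1}$ agree up to and including $x^\tau$. If $t<\min\{r_-,R-r_-\}$, then the next step for $f_i$ has length at least
$$\frac{2^{-i}n}{2\mu}\,\tau^{\beta-1}\quad\text{if }r_+\ge R,\qquad\qquad\frac{2^{1-i}n\,|\langle x^\tau,u_\tau\rangle|}{\mu\tau R^2}\quad\text{if }r_+<R.\tag{18}$$
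The first quantity tends to infinity with $m$.

To estimate the second, let $\sigma$ be the first $k$ with $\|x^k\|^2+\alpha_k^2<R^2$ in the run for $f_{i-1}$. The left side is the mean of the squared norms of the two query points. Hence $\sigma>m$ and $\tau\le\sigma$, and $r_+<R$ forces $\tau=\sigma$.

The direction $u_\sigma$ is uniform and independent of $x^\sigma$. So there is $\varepsilon=\varepsilon(n)>0$ such that, with probability at least $3/4-o(1)$, recursion (17) holds from step $m$ on and
$$|\langle x^k,u_k\rangle|\ge\varepsilon\|x^k\|\qquad\text{for }k=m\text{ and }k=\sigma.$$
Suppose that this event occurs and that $\tau=\sigma$. Both query points at step $m$ have norm at least $R=\alpha_m$, which gives $\|x^m\|\ge2\varepsilon R$.

By (17), $\|x^{k+1}\|\ge(1-2n/k)\|x^k\|$ for $k\ge m$. If $\sigma\le2m$, it follows that $\|x^\sigma\|\ge R/C$. If $\sigma>2m$, then $\alpha_{\sigma-1}\le R/2$, so $\|x^{\sigma-1}\|\ge R/2$, and again $\|x^\sigma\|\ge R/C$. The second quantity in (18) is therefore at least $2^{-i}/(C\sigma\|x^\sigma\|)$, which tends to infinity with $m$.

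Choose $m$ large and then $t$ small. With probability at least $1/2$, the run for $f_i$ makes a step of length at least $1$ at a time $\tau\ge i$, and all query points up to that time lie outside $B_t(0)$. At all later stages take $R$ smaller than this $t$, so that this event is preserved.

The $f_i$ converge uniformly to a continuous function satisfying (1). For this function, with probability at least $1/2$, infinitely many steps have length at least $1$. ∎

## Conclusion

The Nurminskii two-point method needs no continuity of the objective. For lower semicontinuous strongly quasiconvex functions, under the margin condition, it is guaranteed to converge exactly for the radii $k^{-\beta}$ with $0<\beta<1$. Its mean squared error is then $o(1/\ln k)$, and this rate cannot be improved. For $\beta\le1/2$, the best constant in the uniform bound is $4/\beta$.

We have not determined the best constant for $1/2<\beta<1$, nor whether a continuous counterexample exists at $\beta=1$.
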